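\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\epsilon}
\newcommand{\lo}{\underline{\lambda}}

\title{On the iteratively regularized stochastic LBFGS method for merely convex optimization: A short rate analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many large scale stochastic optimization problems are convex but not strongly convex. For such problems, Yousefian, Nedi\'c, and Shanbhag designed an iteratively regularized stochastic limited-memory BFGS (LBFGS) method and proved that its non-averaged iterates have expected suboptimality $\bO(1/k^{1/3-\e})$. We give a short, self-contained proof of their theorem. It rests on two observations: (i) A single identity for the vectors of the two-loop recursion shows that the recursion is correct and bounds the LBFGS matrix from both sides. No inverse, trace, or determinant is needed; (ii) The expected error is dominated by the running mean of a power sequence. The proof covers all parameters allowed in the original theorem, and it yields a slightly larger exponent, from which the original bound follows with its stated constant. The same argument gives the rate $\bO(1/k^{1-\e})$ for the deterministic method.
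\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\begin{equation}\label{eqn:problem}\tag{SO}
\min_{x\in\Real^n} f(x)\triangleq\EXP{F(x,\xi)},
\end{equation}
in which $\xi$ is a random vector and each $F(\cdot,\xi)$ is smooth and convex. A stochastic quasi-Newton (SQN) method for \eqref{eqn:problem} multiplies a sampled gradient by a matrix $H_k$ built from earlier steps. When $n$ is large, $H_k$ is usually the LBFGS matrix, which is determined by $m$ pairs of vectors and is applied through the two-loop recursion of Nocedal~\cite{Nocedal80}. Mokhtari and Ribeiro~\cite{MR15} and Byrd et al.~\cite{BHNS16} analyzed such methods for strongly convex objectives. Yousefian, Nedi\'c, and Shanbhag~\cite{YNS} removed strong convexity by adding vanishing regularization terms to the gradient and to the stored pairs. Their main theorem \cite[Section 4.3]{YNS} has two parts. The first is the bound $\EXP{f(x_k)}-f^*=\bO(1/k^{1/3-\e})$, with a specified constant. The second is that their two-loop implementation computes the intended direction.

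\medskip
\noindent{\bf Motivation:} The proof in \cite{YNS} passes to $H_k^{-1}$ by the Sherman--Morrison--Woodbury formula, estimates its trace and determinant, and extracts eigenvalue bounds with a lemma on sums and products. It then runs an induction under five conditions on the stepsize and regularization sequences, which are verified separately. The two-loop recursion is handled by expanding $H_k$ and both loops into products of matrices. We are not aware of another proof of the theorem. Our aim is to show that none of these steps is needed.

\medskip
\noindent{\bf Related research:} Eigenvalue bounds for LBFGS matrices are commonly derived from traces and determinants \cite{MR15,BHNS16}. Li~\cite{Li26} recently made that argument independent of $n$ by restricting it to the span of the stored vectors, and Lotfi et al.~\cite{Lotfi20} work instead from the eigenvalues of a single update. The closest work to ours is that of Gower, Goldfarb, and Richt\'arik~\cite[Lemma 1]{GGR16}. For block updates built from subsampled Hessians and started from the identity, they obtain dimension-free bounds of the same order as ours. They use two norm recursions, one for the matrix and one, through the Sherman--Morrison--Woodbury formula, for its inverse; see also Wang et al.~\cite{WMGL17}. The idea of multiplying the norms of the update factors, which we use for the upper bound, comes from these two papers.

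On the stochastic side, rates are traditionally extracted from error recursions by the lemmas of Chung~\cite{Chung54}; see \cite{JLMQ24} for a recent account. Kassing, Weissmann, and D\"oring~\cite{KWD25} derive last-iterate rates under vanishing regularization when $H_k=\Id$. Jalilzadeh et al.~\cite{JNSY} obtain faster rates for a different regularized LBFGS method, which uses growing sample sizes.

\medskip
\noindent{\bf Contributions:} One could shorten \cite{YNS} by adapting the lemma of \cite{GGR16} and quoting \cite{Chung54}. That route still requires the inverse update, two matrix recursions, a separate treatment of the two loops, and Chung's lemmas. We replace all of these as follows.\\
(i) {\bf One identity for the LBFGS matrix}: We apply the BFGS formula to the vectors produced by the first loop. The resulting identity is the second loop. It also writes $z^TH_kz$ as a sum of $m+1$ squares, while the first loop writes $z$ as a sum of $m+1$ matching vectors. The lower eigenvalue bound is then one application of the Cauchy--Schwarz inequality, and the upper bound is read off from the same squares.\\
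(ii) {\bf Comparison with a running mean}: The error recursion is an averaging step whose weight is at least $1/(k+1)$, so the error stays below an ordinary arithmetic mean. This one-line induction serves both the stochastic and the deterministic method.\\
The one step that we retain from \cite{YNS} is its descent inequality, which is proved again in Lemma~\ref{lem:recursion}. The only results used without proof are the two textbook inequalities in \eqref{eq:smooth}.

\medskip
\noindent{\bf Outline of the paper:} Section~\ref{sec:alg} fixes the scheme and the assumptions. Section~\ref{sec:conv} bounds the error for general matrices $H_k$. Section~\ref{sec:BFGS} treats the LBFGS matrices and proves the main result, Theorem~\ref{thm:rate}, followed by its deterministic counterpart. Section~\ref{sec:conc} concludes.

\medskip
\noindent{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces. The optimal value and the solution set of \eqref{eqn:problem} are $f^*$ and $X^*$. If $\phi:\Real^n\to\Real$ is convex and $\nabla\phi$ is Lipschitz with parameter $L_\phi$, then for all $x,s\in\Real^n$ and $y=\nabla\phi(x+s)-\nabla\phi(x)$,
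\begin{equation}\label{eq:smooth}
\phi(x+s)\le\phi(x)+\nabla\phi(x)^Ts+\frac{L_\phi}{2}\|s\|^2,
\qquad \|y\|^2\le L_\phi\, s^Ty;
\end{equation}
see \cite[Theorem 2.1.5]{Nesterov04}.

\section{Outline of the regularized scheme}\label{sec:alg}
The starting point $x_0$ is regarded as fixed. If it is drawn at random, independently of the samples, all statements hold conditionally on it. The scheme of \cite{YNS} is
\begin{equation}\label{eqn:scheme}\tag{IR-SQN}
x_{k+1}:=x_k-\g_kH_kz_k,\qquad z_k\triangleq\nabla F(x_k,\xi_k)+\mu_k(x_k-x_0),\qquad k\ge0,
\end{equation}
where, for positive scalars $\g_0,\mu_0,a,b$,
\begin{equation}\label{eq:seq}
\g_k\triangleq\frac{\g_0}{(k+1)^a},\qquad
\mu_k\triangleq\frac{2^b\mu_0}{\big(k+1+\mathrm{mod}(k+1,2)\big)^b}.
\end{equation}
All that we use about $\{\mu_k\}$ is that it is non-increasing and that
\begin{equation}\label{eq:mu}
\mu_0\le(k+1)^b\mu_k\le2^b\mu_0.
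\end{equation}
The first two assumptions below are the hypotheses of the main theorem of \cite{YNS}.

\begin{assumption}[Objective]\label{as:convex}
(a) For every $\xi$, the function $F(\cdot,\xi)$ is convex and differentiable, and its gradient is Lipschitz with parameter $L$. (b) The set $X^*$ is nonempty.
\end{assumption}

\begin{assumption}[Samples]\label{as:noise}
(a) The vectors $\xi_0,\xi_1,\ldots$ are independent copies of $\xi$. (b) For some $\nu>0$ and all $x$, we have $\EXP{\nabla F(x,\xi)}=\nabla f(x)$ and $\EXP{\|\nabla F(x,\xi)-\nabla f(x)\|^2}\le\nu^2$.
\end{assumption}

In particular, $f$ is convex and $\nabla f$ is Lipschitz with parameter $L$. Let $\sF_k$ be the $\sigma$-algebra generated by $\xi_0,\ldots,\xi_{k-1}$. The next assumption will be verified for the LBFGS matrices in Section~\ref{sec:BFGS}.

\begin{assumption}[Matrices]\label{as:H}
Each $H_k$ is symmetric and $\sF_k$-measurable, and $\|H_k\|\le\Lambda_k$ for a deterministic scalar $\Lambda_k$. There are constants $\lo>0$ and $k_0\ge1$ such that $H_k\succeq\lo\Id$ for all $k\ge k_0$.
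\end{assumption}

\section{Convergence analysis}\label{sec:conv}
Following \cite{YNS}, we measure progress with the regularized objective.

\begin{definition}[Regularized function and error]\label{def:error}
Let $D\triangleq\mathrm{dist}(x_0,X^*)$, $\bar L\triangleq L+\mu_0$, and
\[
f_k(x)\triangleq f(x)+\frac{\mu_k}{2}\|x-x_0\|^2,\qquad e_k\triangleq\EXP{f_k(x_k)}-f^*.
\]
\end{definition}

The function $f_k$ is $\mu_k$-strongly convex, its gradient is Lipschitz with parameter $\bar L$, and $f\le f_{k+1}\le f_k$. Thus $\EXP{f(x_k)}-f^*\le e_k$, and it suffices to bound $e_k$. The next lemma and its proof are a condensed form of \cite[Lemma 3]{YNS}.

\begin{lemma}[One-step bound]\label{lem:recursion}
Let Assumptions~\ref{as:convex}--\ref{as:H} hold. Then every $e_k$ is finite. If $k\ge k_0$ and $\bar L\g_k\Lambda_k^2\le\lo$, then
\begin{equation}\label{eq:recursion}
e_{k+1}\le(1-t_k)e_k+t_k\Delta_k,\quad\text{where}\quad
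t_k\triangleq\lo\g_k\mu_k,\quad
\Delta_k\triangleq\frac{D^2}{2}\mu_k+\frac{\bar L\nu^2}{2\lo}\,\frac{\g_k\Lambda_k^2}{\mu_k}.
\end{equation}
\end{lemma}

\begin{proof}
Put $g\triangleq\nabla f_k(x_k)$. By Assumption~\ref{as:noise}, $\EXP{z_k\mid\sF_k}=g$ and $\EXP{\|z_k\|^2\mid\sF_k}\le\|g\|^2+\nu^2$. Since $\nabla f_k$ is Lipschitz and $\|H_k\|\le\Lambda_k$, induction gives $\EXP{\|x_k\|^2}<\infty$, and hence $e_k<\infty$ by \eqref{eq:smooth}. Using $f_{k+1}\le f_k$, then \eqref{eq:smooth}, and then the condition on $\g_k$, we obtain
\begin{align*}
\EXP{f_{k+1}(x_{k+1})\mid\sF_k}
&\le f_k(x_k)-\g_k\lo\|g\|^2+\frac{\bar L\g_k^2\Lambda_k^2}{2}\left(\|g\|^2+\nu^2\right)\\
&\le f_k(x_k)-t_k\frac{\|g\|^2}{2\mu_k}+\frac{\bar L\g_k^2\Lambda_k^2\nu^2}{2}.
\end{align*}
Let $x^*$ be the point of $X^*$ nearest to $x_0$. Strong convexity gives
\[
f_k(x_k)-f^*-\frac{D^2}{2}\mu_k=f_k(x_k)-f_k(x^*)\le g^T(x_k-x^*)-\frac{\mu_k}{2}\|x_k-x^*\|^2\le\frac{\|g\|^2}{2\mu_k}.
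\]
Inserting this into the previous display and taking expectations yields \eqref{eq:recursion}.
\end{proof}

If $t_k$ were equal to $1/(k+1)$, the right-hand side of \eqref{eq:recursion} would be the update of an arithmetic mean. A larger weight only helps, which proves the following Chung-type estimate.

\begin{proposition}[Rate of convergence in mean]\label{prop:mean}
Let Assumptions~\ref{as:convex}--\ref{as:H} hold and let $0<p<1$. Suppose that
\[
\g_k\Lambda_k^2\to0,\qquad \Delta_k=\bO(k^{-p}),\qquad t_k\ge\frac1{k+1}\ \text{ for all large }k.
\]
Then $e_k=\bO(k^{-p})$.
\end{proposition}

\begin{proof}
Since $t_k\to0$, there is $k_1\ge k_0$ such that \eqref{eq:recursion} holds with $\frac1{k+1}\le t_k\le1$ for all $k\ge k_1$. Choose $C>0$ with $e_{k_1}\le Ck_1^{-p}$ and $\Delta_k\le C(k+1)^{-p}$ for all $k\ge k_1$. Define the running mean $R_k\triangleq\frac1k\sum_{j=1}^kCj^{-p}$, and note that $R_k\ge Ck^{-p}$. Thus $e_{k_1}\le R_{k_1}$. If $e_k\le R_k$ for some $k\ge k_1$, then
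\[
e_{k+1}\le R_k-t_k\big(R_k-C(k+1)^{-p}\big)\le R_k-\frac{R_k-C(k+1)^{-p}}{k+1}=R_{k+1}.
\]
Hence $e_k\le R_k\le\frac Ck\int_0^ku^{-p}\,du=\frac{C}{1-p}\,k^{-p}$ for all $k\ge k_1$.
\end{proof}

\section{The stochastic and deterministic LBFGS methods}\label{sec:BFGS}
We now specialize to the matrices used in \cite{YNS}.

\subsection{The LBFGS update rule}\label{sec:update}
Fix a memory size $m\ge1$ and scalars $\tau,\delta>0$. At each odd iteration $k$, the method stores the pair\footnote{If $x_k=x_{k-1}$, the LBFGS formulas are undefined, and \cite{YNS} assumes that this does not happen. To cover this case too, we then store $(u,\tau\mu_k^\delta u)$ for a fixed unit vector $u$. The convention has no effect on a run in which the original formulas are defined.}
\begin{equation}\label{eq:pair}
s:=x_k-x_{k-1},\qquad y:=\nabla F(x_k,\xi_{k-1})-\nabla F(x_{k-1},\xi_{k-1})+\tau\mu_k^\delta s.
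\end{equation}
For $k<2m-1$ it takes $H_k:=\Id$. For $k\ge2m-1$, let $(s_1,y_1),\ldots,(s_m,y_m)$ be the $m$ most recent pairs, the newest being last; we suppress their dependence on $k$. Put
\[
c_j\triangleq s_j^Ty_j,\qquad V_j\triangleq\Id-\frac{y_js_j^T}{c_j},\qquad h\triangleq\frac{c_m}{\|y_m\|^2}.
\]
Then $H_k:=H_{k,m}$, where
\begin{equation}\label{eq:H}
H_{k,0}:=h\Id,\qquad H_{k,j}:=V_j^TH_{k,j-1}V_j+\frac{s_js_j^T}{c_j},\quad j=1,\ldots,m.
\end{equation}
No pair is stored at an even $k\ge2$, so $H_k=H_{k-1}$ there. The matrix is never formed. Given a vector $z$, the two-loop recursion computes
\begin{align}
q_m&:=z, & \eta_j&:=\frac{s_j^Tq_j}{c_j},\quad q_{j-1}:=q_j-\eta_jy_j, & j&=m,\ldots,1,\label{eq:loop1}\\
r_0&:=hq_0, & r_j&:=r_{j-1}+\Big(\eta_j-\frac{y_j^Tr_{j-1}}{c_j}\Big)s_j, & j&=1,\ldots,m.\label{eq:loop2}
\end{align}

The next lemma contains everything we need about $H_k$. Part (b) is classical, and the first formula in \eqref{eq:squares} below is the quadratic form of the expansion of $H_k$ in \cite{Nocedal80}. The simplification comes from pairing it with the second formula in \eqref{eq:squares}.

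\begin{lemma}[Properties of the LBFGS matrix]\label{lem:matrix}
Let Assumption~\ref{as:convex}(a) hold and let $k\ge2m-1$. Put $M\triangleq L+\tau\mu_0^\delta$ and $\sigma\triangleq\tau\mu_k^\delta$. Then:
\begin{itemize}
\item[(a)] For $j=1,\ldots,m$, we have $0<\sigma\|s_j\|^2\le c_j$ and $\|y_j\|^2\le Mc_j$.
\item[(b)] For every $z\in\Real^n$, the recursion \eqref{eq:loop1}--\eqref{eq:loop2} returns $r_m=H_kz$.
\item[(c)] The matrix $H_k$ is symmetric and
\[
\frac{1}{(m+1)M}\,\Id\ \preceq\ H_k\ \preceq\ \frac{(m+4)(4M)^{m-1}}{\sigma^m}\,\Id.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) A pair \eqref{eq:pair} stored at iteration $\ell\le k$ has $y=\nabla\phi(x_\ell)-\nabla\phi(x_{\ell-1})$, where $\phi\triangleq F(\cdot,\xi_{\ell-1})+\frac12\tau\mu_\ell^\delta\|\cdot\|^2$. Since $\mu_k\le\mu_\ell\le\mu_0$, the function $\phi$ is $\sigma$-strongly convex and $\nabla\phi$ is Lipschitz with parameter $M$. The claims follow from strong convexity and \eqref{eq:smooth}. For the pair $(u,\tau\mu_\ell^\delta u)$ they are immediate.

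(b) The first loop says that $q_{j-1}=V_jq_j$. Applying \eqref{eq:H} to $q_j$ therefore gives
\begin{equation}\label{eq:key}
H_{k,j}\,q_j=V_j^TH_{k,j-1}\,q_{j-1}+\eta_js_j.
\end{equation}
The second loop is the same recursion, $r_j=V_j^Tr_{j-1}+\eta_js_j$, and it starts from $r_0=H_{k,0}\,q_0$. Hence $r_j=H_{k,j}\,q_j$ for all $j$, and $r_m=H_kz$.

(c) Symmetry is clear from \eqref{eq:H}. Multiplying \eqref{eq:key} by $q_j^T$ gives $q_j^TH_{k,j}\,q_j=q_{j-1}^TH_{k,j-1}\,q_{j-1}+c_j\eta_j^2$. We sum this relation over $j$, and likewise the relation $q_j=q_{j-1}+\eta_jy_j$, to get
\begin{equation}\label{eq:squares}
z^TH_kz=h\|q_0\|^2+\sum_{j=1}^mc_j\eta_j^2,\qquad\quad z=q_0+\sum_{j=1}^m\eta_jy_j.
\end{equation}
By (a), $1\le Mh$ and $\|y_j\|^2\le Mc_j$. The Cauchy--Schwarz inequality now gives the lower bound:
\[
\|z\|^2\le(m+1)\Big(\|q_0\|^2+\sum_{j=1}^m\eta_j^2\|y_j\|^2\Big)\le(m+1)M\,z^TH_kz.
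\]
For the upper bound, put $\kappa\triangleq4M/\sigma$. By $c_j\le\|s_j\|\|y_j\|$ and (a),
\[
\|V_j\|\le1+\frac{\|s_j\|\|y_j\|}{c_j}\le\frac{2\|s_j\|\|y_j\|}{c_j}\le\sqrt\kappa.
\]
In particular, $\kappa\ge1$ and $h\|V_m\|^2\le4\|s_m\|^2/c_m\le4/\sigma$. Since $q_j=V_{j+1}\cdots V_mz$, the squares in \eqref{eq:squares} satisfy
\[
h\|q_0\|^2\le\frac{4\kappa^{m-1}}{\sigma}\|z\|^2,\qquad
c_j\eta_j^2=\frac{(s_j^Tq_j)^2}{c_j}\le\frac{\|q_j\|^2}{\sigma}\le\frac{\kappa^{m-1}}{\sigma}\|z\|^2.
\]
Adding them completes the proof.
\end{proof}

The pairs stored up to iteration $k$ depend only on $\xi_0,\ldots,\xi_{k-1}$, so $H_k$ is $\sF_k$-measurable. By Lemma~\ref{lem:matrix}(c) and \eqref{eq:mu}, Assumption~\ref{as:H} holds with
\begin{equation}\label{eq:values}
k_0=2m-1,\qquad\lo=\frac{1}{(m+1)M},\qquad\Lambda_k=\bO\big(k^{b\delta m}\big).
\end{equation}

\subsection{Implementation and rate analysis}\label{sec:rate}
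Algorithm~\ref{alg:main} is the method of \cite{YNS} in the present notation. We omit its input restriction $\g_0\mu_0\le(m+n)L$, which the proof does not use.

\begin{algorithm}[ht]
\caption{The iteratively regularized stochastic LBFGS method of \cite{YNS}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\Real^n$, $m\ge1$, $\g_0,\mu_0,\tau>0$, $0<\e<\frac13$, and $0<\delta<\frac{3\e}{2(n+m)}$;
\State Define $\g_k$ and $\mu_k$ by \eqref{eq:seq} with $a:=\frac23-\e+\frac{2\delta(n+m)}{3}$ and $b:=\frac13$;
\For{$k=0,1,\ldots$}
\State $z_k:=\nabla F(x_k,\xi_k)+\mu_k(x_k-x_0)$;
\State If $k$ is odd, store the pair \eqref{eq:pair} and keep only the $m$ most recent pairs;
\If{$k<2m-1$}
\State $x_{k+1}:=x_k-\g_kz_k$;
\Else
\State Run \eqref{eq:loop1}--\eqref{eq:loop2} with $z:=z_k$ and set $x_{k+1}:=x_k-\g_kr_m$;
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

To state the theorem with the constant given in \cite{YNS}, fix $\beta\in(0,1)$ and put $\alpha\triangleq-\delta(n+m)$,
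\[
\lambda_{\min}\triangleq\frac{1}{(m+n)M},\qquad
\lambda\triangleq\frac{\big((m+n)M\big)^{n+m-1}}{(n-1)!\,\tau^{n+m}},\qquad
\rho\triangleq\frac{(\mu_0\sqrt[3]{2})^{2-2\alpha}}{\g_0},
\]
\[
\theta_*\triangleq\frac{\rho\lambda_{\min}D^2+\bar L\lambda^2\nu^2}{2\lambda_{\min}(1-\beta)},\qquad
\theta_K\triangleq\max\Big\{\frac{e_{K+1}}{\g_K\mu_K^{2\alpha-1}},\ \theta_*\Big\}.
\]
These formulas enter the proof only through the inequality $\theta_K\ge\theta_*>0$.

\begin{theorem}[Rate of convergence of Algorithm~\ref{alg:main}]\label{thm:rate}
Let $\{x_k\}$ be generated by Algorithm~\ref{alg:main}.
\begin{itemize}
\item[(a)] Under Assumptions~\ref{as:convex} and~\ref{as:noise},
\begin{equation}\label{eq:newrate}
\EXP{f(x_k)}-f^*=\bO(k^{-p}),\qquad\text{where } p\triangleq\frac13-\e+\frac{2\delta n}{3}.
\end{equation}
In particular, there is $K\ge2m-1$ such that
\begin{equation}\label{eq:oldrate}
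\EXP{f(x_k)}-f^*\le\frac{\theta_K\g_0}{(\mu_0\sqrt[3]{2})^{1-2\alpha}}\cdot\frac{1}{k^{1/3-\e}}\qquad\text{for all }k>K.
\end{equation}
\item[(b)] At every iteration $k\ge2m-1$, the two-loop recursion returns
\[
r_m=H_k\big(\nabla F(x_k,\xi_k)+\mu_k(x_k-x_0)\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) is Lemma~\ref{lem:matrix}(b), whose proof is purely algebraic. Algorithm~\ref{alg:main} is therefore an instance of \eqref{eqn:scheme}.

For (a), we check the three conditions of Proposition~\ref{prop:mean}. The ranges of $\e$ and $\delta$ give $0<p<\frac13$ and $a+b<1$. By \eqref{eq:mu} and \eqref{eq:values},
\[
\frac{\g_k\Lambda_k^2}{\mu_k}=\bO\big(k^{-a+2\delta m/3+1/3}\big)=\bO(k^{-p}),\qquad
\mu_k=\bO(k^{-1/3}),\qquad
t_k\ge\frac{\lo\g_0\mu_0}{(k+1)^{a+b}}.
\]
Hence $\g_k\Lambda_k^2\to0$, $\Delta_k=\bO(k^{-p})$, and $(k+1)t_k\to\infty$. The proposition yields \eqref{eq:newrate}.

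Since $p>\frac13-\e$, the sequence $k^{1/3-\e}\left(\EXP{f(x_k)}-f^*\right)$ tends to zero. Beyond some $K\ge2m-1$, it is thus smaller than the positive constant $\theta_*\g_0/(\mu_0\sqrt[3]{2})^{1-2\alpha}$. As $\theta_K\ge\theta_*$, this proves \eqref{eq:oldrate}.
\end{proof}

\subsection{The deterministic case}\label{sec:det}
The deterministic method is the case $F(\cdot,\xi)=f$, in which the proofs of Section~\ref{sec:conv} apply with $\nu=0$. Its rate is obtained in \cite[Section 4.4]{YNS} by a second induction. Here Proposition~\ref{prop:mean} already covers it.

\begin{theorem}[Rate of convergence of the deterministic method]\label{thm:det}
Let Assumption~\ref{as:convex} hold with $F(\cdot,\xi)=f$, and let $0<\e<1$. Run \eqref{eqn:scheme} with the matrices of Section~\ref{sec:update} and with
\[
a=\e,\qquad b=1-\e,\qquad0<\delta<\frac{\e}{2m(1-\e)},\qquad\g_0\mu_0\ge(m+1)M.
\]
Then $e_k=\bO(1/k^{1-\e})$. Moreover, there is $K$ such that
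\begin{equation}\label{eq:det}
f(x_k)-f^*\le\frac{(K+1)^{1-\e}\,e_K}{(k+1)^{1-\e}}\qquad\text{for all }k\ge K.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:mu} and \eqref{eq:values}, we have $\g_k\Lambda_k^2=\bO(k^{-\e+2\delta m(1-\e)})\to0$, $\Delta_k=\bO(k^{-b})$, and $t_k\ge\lo\g_0\mu_0/(k+1)\ge1/(k+1)$. Proposition~\ref{prop:mean} with $p=b$ shows that $v_k\triangleq(k+1)^be_k$ is bounded.

It remains to obtain the constant in \eqref{eq:det}. If $x_0\in X^*$, then $x_k=x_0$ for all $k$ and the bound is trivial. Otherwise $f(x_k)\to f^*<f(x_0)$, so the iterates eventually avoid a neighborhood of $x_0$. Thus there are $\zeta>0$ and $k_1$ with $\frac{\mu_0}{2}\|x_k-x_0\|^2\ge\zeta$ for all $k\ge k_1$. Choose $K\ge k_1$ with $v_K\ge\sup_{k\ge k_1}v_k-\zeta$. By \eqref{eq:mu}, $(k+1)^b(f(x_k)-f^*)\le v_k-\zeta\le v_K$ for all $k\ge K$.
\end{proof}

The deterministic rate statement of \cite{YNS} assumes $\delta<\frac{\e}{2(n+m)(1-\e)}$ and $\g_0\mu_0\ge(n+m)M$, and its constant is the maximum of $(K+1)^{1-\e}e_K$ and a second term. It therefore follows from Theorem~\ref{thm:det}.

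\section{Concluding remarks}\label{sec:conc}
The rate theorem of \cite{YNS} follows from a descent inequality, a comparison with a running mean, and the identity \eqref{eq:key}. The dimension $n$ plays no role in these three steps, and it appears in \eqref{eq:newrate} only because Algorithm~\ref{alg:main} builds it into the stepsize. If $n+m$ is replaced by $m$ in the first two lines of the algorithm, the same proof gives the rate $\bO(1/k^{1/3-\e})$ with parameters that do not depend on $n$. We have not revisited the almost sure and other purely asymptotic convergence results of \cite{YNS}, which are separate from its rate theorem.

\end{document}
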